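# Exact penalty exponents for semivectorial bilevel programs with an affinely parameterized linear lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel problems with a linear multiobjective lower level. The follower's cost matrix and right-hand side are affine in the leader's $n$ variables, and the constraint matrix is constant. The leader minimizes a locally Lipschitz function over a polyhedron. We ask which root of the scalarized optimal value gap is always an exact penalty. The worst-case order $N(n,q)$ of this root depends on the follower's objectives only through the number $q$ of independent objectives whose costs the leader can change. We prove that $N(n,0)=1$, $N(n,1)=2$, $N(n,2)=n+2$ and $N(1,q)=q+1$. For all $q\ge1$, the number $N(n,q)-1$ equals $\binom{n+q-1}{n}$ up to a factor $4^{\min\{n,q-1\}}$, so it grows like $n^{q-1}$ for fixed $q$. For $q=3$ and large $n$, it is strictly larger than this binomial coefficient.

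**Keywords:** Semivectorial bilevel optimization, optimal value function, partial calmness, exact penalty, Hölder error bound, biaffine inequalities

**Mathematics Subject Classification:** 90C26, 90C29, 90C31, 14P10

## 1 Introduction

We consider the optimistic bilevel problem

$$\begin{cases}\underset{x,z}{\text{Minimize}}\ F(x,z)\\ \text{subject to: } x\in X,\ z\in\Psi_{\rm wef}(x),\end{cases}\tag{1.1}$$

where $X\subset\mathbb R^n$, $n\geq1$, and $\Psi_{\rm wef}(x)$ is the set of weakly efficient solutions of the linear problem with $l$ objectives

$$\begin{cases}\mathbb R^l_+-\underset{z}{\text{Minimize}}\ A(x)z+b(x)\\ \text{subject to: } z\in K(x):=\{z\in\mathbb R^m_+\mid Cz=d(x)\}.\end{cases}\tag{1.2}$$

The following assumption is in force throughout.

**(H)** *$F$ is locally Lipschitz, $X$ is a convex polyhedron, the matrix $C$ is constant, and the mappings $A$ and $d$ are affine.*

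Penalty methods for semivectorial problems go back to Bonnel and Morgan [4]; see [1] for a linear lower level. Dempe, Gadhi and Zemkoho [5] scalarize the lower level and treat the weights as variables of the leader. They derive optimality conditions under partial calmness, that is, when the gap between the weighted objective and its optimal value is an exact penalty in the sense of Ye and Zhu [20].

Proposition 5.1 of [5] asserts that partial calmness is automatic for lower levels that are linear in $z$. Its proof refers to a scalar statement that Mehlitz, Minchenko and Zemkoho [17] later refuted. The same authors confirmed partial calmness for $l=1$ and constant $A$ and $C$. Related weak sharpness results for several objectives with constant costs are in [7] and [13, Propositions 3.4 and 3.5].

For variable costs, the Łojasiewicz inequality shows that *some* root of the gap is exact. For $l=1$, the square root suffices, by the theory of affine equilibrium constraints of Luo, Pang, Ralph and Wu [16]. That theory does not cover $l\geq2$, because the weights then multiply the leader's variables.

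Our question is how the required root changes when the follower acquires further objectives. Define the *coupling rank* of (1.2) as the dimension of the subspace of $\mathbb R^l$ spanned by the columns of all matrices $A(x)-A(0)$. It is at most the number of rows of $A$ that depend on $x$. Let $N(n,q)$ be the infimum of those $\nu\ge1$ for which the $\nu$-th root of the gap is locally exact in all problems satisfying (H) with coupling rank at most $q$. We prove that

$$N(n,0)=1,\qquad N(n,1)=2,\qquad N(n,2)=n+2,\qquad N(1,q)=q+1,\tag{1.3}$$

and that for $q\ge1$ and $\mu:=\min\{n,q-1\}$,

$$e^{-\mu}\binom{n+q-1}{n}\ \le\ N(n,q)-1\ \le\ 4^{\mu}\binom{n+q-1}{n}.\tag{1.4}$$

The upper bounds hold for any number of lower-level variables, constraints and objectives. For instance, if the leader sets prices and the follower weighs the total price against any number of fixed linear criteria, the square root is exact. If the leader also influences a second criterion, no root independent of $n$ is always exact. The lower bounds occur at global solutions of problems with affine $F$.

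The general explicit exponents known to us are those of Kollár [12] for isolated zeros, of Li, Mordukhovich and Pham [15], and of Basu and Mohammad-Nezhad [2]. In our setting they are all at least exponential in $n$, whereas (1.4) gives the correct polynomial order for each fixed $q$.

All values in (1.3) equal $1+\binom{n+q-1}{n}$, but we show that this formula fails for $q=3$. We do not determine the exact value of $N(n,q)$ when $n\ge2$ and $q\ge3$.

Section 2 collects definitions and tools. Section 3 shows that the question is equivalent to one about biaffine inequalities. In Section 4 we prove (1.3) and (1.4). The last section relates the case $q=3$ to cusps of plane curves.

## 2 Preliminaries

### 2.1 Scalarization and partial calmness

A point $z\in K(x)$ is weakly efficient if no point of $K(x)$ is strictly better in all $l$ objectives. Following [5], put

$$Y:=\{y\in\mathbb R^l_+\mid\|y\|=1\},\qquad \Omega:=\{(x,y,z)\mid x\in X,\ y\in Y,\ z\in K(x)\},$$

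and define on $\Omega$ the gap

$$\mathcal G(x,y,z):=\langle y,A(x)z\rangle-\inf_{z'\in K(x)}\langle y,A(x)z'\rangle\in[0,\infty].$$

The term $b(x)$ cancels and plays no further role. A point $z\in K(x)$ is weakly efficient exactly when $\mathcal G(x,y,z)=0$ for some $y\in Y$, see [8]. This leads to the reformulation

$$\begin{cases}\underset{x,y,z}{\text{Minimize}}\ F(x,z)\\ \text{subject to: }(x,y,z)\in\Omega,\ \mathcal G(x,y,z)\le0.\end{cases}\tag{2.1}$$

Global solutions of (1.1) and (2.1) correspond to each other. Local solutions of (1.1) give local solutions of (2.1), but the converse can fail [6]. This does not affect our results: the upper bounds hold at all local solutions of (2.1), and the lower bounds occur at global ones.

**Definition 2.1** (partial calmness of order $\nu$)**.** *Let $\nu\ge1$. Problem (2.1) is partially calm of order $\nu$ at a local solution if, for some $r>0$, this point is a local minimizer of $F+r\,\mathcal G^{1/\nu}$ on $\Omega$.*

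*The order $\nu$ is valid for $(n,q)$ if this holds at every local solution of every problem satisfying (H) with $n$ upper-level variables and coupling rank at most $q$. The infimum of the valid orders is $N(n,q)$.*

Order $1$ is the usual partial calmness, and each order implies all larger ones. Adding unused variables shows that $N(n,q)$ is nondecreasing in $n$.

### 2.2 Tools from polyhedral and algebraic geometry

A polytope is a nonempty compact convex polyhedron. A function of $(x,w)$ is *biaffine* if it is affine in $x$ for fixed $w$ and affine in $w$ for fixed $x$. We use the following classical facts; for (T2) and (T3), see [19].

**(T1)** (Hoffman [11]) For each matrix $M$ there is $\kappa$ such that $\operatorname{dist}(u,\{u'\mid Mu'\le c\})\le\kappa\|(Mu-c)_+\|$ for all $u$ and all $c$ for which the set is nonempty.

**(T2)** Every irreducible complex affine variety is the image of a normal affine variety $Z$ under a finite birational morphism. Finite morphisms preserve dimensions of subvarieties, and preimages of compact sets under them are compact. The variety $Z$ is smooth outside a subset of codimension at least two. A rational function on $Z$ is regular if it has nonnegative order along every irreducible hypersurface.

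**(T3)** Let $\pi$ be a dominant morphism between irreducible complex varieties of equal dimension, and let $\deg\pi$ be the degree of the associated extension of function fields. A general fiber of $\pi$ has $\deg\pi$ points and avoids any given proper subvariety. The complement of a proper subvariety of an irreducible variety is dense in the Euclidean topology.

**(T4)** (multihomogeneous Bézout theorem [18]) Consider a square polynomial system over $\mathbb C$ whose unknowns are split into blocks. Suppose that each equation involves only certain listed blocks and is affine in each of them. Assign to each equation one of its listed blocks, so that every block receives as many equations as it has unknowns. The number of isolated solutions is at most the number of such assignments.

## 3 Reformulation of the problem

In this section we eliminate the follower's variables, together with the objectives that the leader cannot influence.

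A *biaffine system of type $(n,k)$*, where $k\ge0$, consists of polytopes $P\subset\mathbb R^n$, $Q\subset\mathbb R^k$ and finitely many biaffine functions $h_1,\dots,h_a$. We write

$$h:=\max\{0,h_1,\dots,h_a\},\qquad S:=\{(x,w)\in P\times Q\mid h(x,w)=0\},$$

and denote by $S_X$ the projection of $S$ to $\mathbb R^n$.

**Definition 3.1** (admissible exponent)**.** *A number $\beta>0$ is admissible for $(n,k)$ if every biaffine system of type $(n,k)$ with $S\ne\emptyset$ has a constant $\kappa$ such that*

$$\operatorname{dist}(x,S_X)^\beta\le\kappa\,h(x,w)\quad\text{for all }(x,w)\in P\times Q.\tag{3.1}$$

The coupling rank enters through the next lemma.

**Lemma 3.2.** *Let $P\subset\mathbb R^n$ be a polytope, $D\subset\mathbb R^m$ a convex polyhedral cone, and $U$ a neighborhood of $\bar y$ in $Y$. Assume one of the following:*

(i) *$A(x)^\top\bar y$ does not depend on $x$;*

(ii) *the coupling rank is at most $q$, where $q\geq1$, and $\beta$ is admissible for $(n,q-1)$.*

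*Then there are $\eta,\kappa>0$ with the following property. If $x\in P$, $y\in Y$, $\|y-\bar y\|\le\eta$ and $\varrho:=\operatorname{dist}(A(x)^\top y,D)\le\eta$, then there is $(\tilde x,\tilde y)\in P\times U$ with $A(\tilde x)^\top\tilde y\in D$. Moreover, $\tilde x=x$ in case* (i)*, and $\|\tilde x-x\|\le\kappa\varrho^{1/\beta}$ in case* (ii)*.*

*Proof.* Suppose that (i) holds. If the constant vector $A(x)^\top\bar y$ lies in $D$, take $(\tilde x,\tilde y)=(x,\bar y)$. Otherwise $\varrho$ is bounded away from zero for $x\in P$ and $y$ near $\bar y$, so the assertion is vacuous for small $\eta$.

Now suppose that (ii) holds and (i) does not. Write $A(x)=A(0)+LA_1(x)$ with $L\in\mathbb R^{l\times q}$ and $A_1$ linear. Then $\bar w:=L^\top\bar y\neq0$, so

$$H:=\{w\in\mathbb R^q\mid\langle\bar w,w\rangle=\|\bar w\|^2\}$$

is an affine space of dimension $q-1$. Let $Y_0$ be the intersection of $\{y\in\mathbb R^l_+\mid L^\top y\in H\}$ with a cube centered at $\bar y$. Take the cube so small that $y/\|y\|\in U$ for all $y\in Y_0$. The set

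$$E:=\{(u,w)\mid\exists y\in Y_0:\ w=L^\top y,\ u+A(0)^\top y\in D\}$$

is a projection of a polyhedron. Hence it is described by finitely many affine inequalities $g_j(u,w)\le0$, where each $g_j$ is $1$-Lipschitz. The functions

$$h_j(x,w):=g_j(A_1(x)^\top w,\ w)$$

are biaffine on $\mathbb R^n\times H$. Together with $P$ and $Q:=L^\top Y_0$, they form a system of type $(n,q-1)$.

For $y\in Y$ near $\bar y$ there is $t\in(0,2]$ with $ty\in Y_0$. Put $w:=tL^\top y$. Since $D$ is a cone, the point $(A_1(x)^\top w,w)$ is within $2\varrho$ of $E$. Thus $h(x,w)\le2\varrho$.

If $S=\emptyset$, then $h$ has a positive minimum on $P\times Q$, and the assertion is again vacuous for small $\eta$. Otherwise (3.1) gives $(\tilde x,\tilde w)\in S$ with $\|\tilde x-x\|=O(\varrho^{1/\beta})$. By the definition of $E$, some $y'\in Y_0$ satisfies $L^\top y'=\tilde w$ and $A(\tilde x)^\top y'\in D$. Take $\tilde y:=y'/\|y'\|$. $\square$

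**Proposition 3.3** (from error bounds to partial calmness)**.** *Let $(\bar x,\bar y,\bar z)$ be a local solution of (2.1). Then (2.1) is partially calm at this point, of order $1$ in case* (i) *of Lemma 3.2 and of order $\beta+1$ in case* (ii)*.*

*Proof.* Let $\nu$ be the asserted order. Choose neighborhoods $V$ of $(\bar x,\bar z)$ and $U$ of $\bar y$ such that $F$ is bounded and Lipschitz on $V$, and $F\ge F(\bar x,\bar z)$ at all feasible points with $(x,z)\in V$ and $y\in U$. For $J\subset\{1,\dots,m\}$ put

$$D_J:=\operatorname{range}C^\top+\{s\in\mathbb R^m_+\mid s_j=0\text{ for }j\notin J\},$$

$$P_J:=\{x\in X\mid\|x-\bar x\|_\infty\le1,\ \exists z\in K(x):z_J=0\}.$$

If $z\in K(x)$, $z_J=0$ and $A(x)^\top y\in D_J$, then $\mathcal G(x,y,z)=0$ by complementary slackness. Apply Lemma 3.2 to the finitely many pairs $(P_J,D_J)$ with $P_J\neq\emptyset$, and take common constants $\eta,\kappa$.

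Let $(x,y,z)\in\Omega$ be close to $(\bar x,\bar y,\bar z)$, put $\varepsilon:=\mathcal G(x,y,z)$, and fix a small $\varepsilon_0>0$. The required inequality

$$F(x,z)+r\varepsilon^{1/\nu}\ge F(\bar x,\bar z)\tag{3.2}$$

is clear for $\varepsilon=0$. For large $r$ it also holds whenever $\varepsilon\ge\varepsilon_0$. So let $0<\varepsilon<\varepsilon_0$.

Linear programming duality gives a minimizer $z^*$ of the weighted problem and a vector $s\ge0$ with

$$A(x)^\top y-s\in\operatorname{range}C^\top,\qquad\langle s,z^*\rangle=0,\qquad\langle s,z\rangle=\varepsilon.$$

Set $\delta:=\varepsilon/\eta$ in case (i) and $\delta:=\varepsilon^{1/(\beta+1)}$ in case (ii), and let

$$J:=\{j\mid s_j>0,\ z_j\le\delta\}.$$

Then $z_J^*=0$, so $x\in P_J$. For $j\notin J$ we have $s_j\le s_jz_j/\delta$, and hence

$$\operatorname{dist}(A(x)^\top y,D_J)\le\sum_{j\notin J}s_j\le\varepsilon/\delta.$$

The last number is $\eta$ in case (i) and $\delta^\beta\le\eta$ in case (ii). Lemma 3.2 yields $(\tilde x,\tilde y)\in P_J\times U$ with $A(\tilde x)^\top\tilde y\in D_J$ and $\|\tilde x-x\|\le\kappa\delta$.

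The system $\tilde z\in K(\tilde x)$, $\tilde z_J=0$ is solvable, and $z$ violates it by $O(\delta)$. By (T1), it has a solution with $\|\tilde z-z\|=O(\delta)$. The constants do not depend on $(x,y,z)$. The point $(\tilde x,\tilde y,\tilde z)$ is feasible for (2.1), and $(\tilde x,\tilde z)\in V$ if $\varepsilon_0$ is small. Therefore

$$F(x,z)\ge F(\tilde x,\tilde z)-O(\delta)\ge F(\bar x,\bar z)-O(\varepsilon^{1/\nu}),$$

which gives (3.2). $\square$

For the converse, we turn biaffine functions into costs of the follower.

**Lemma 3.4** (construction of bilevel problems)**.** *Let $P\subset\mathbb R^n$ and $Q\subset\mathbb R^k$ be polytopes, let $g_0,\dots,g_a$ be biaffine, and put*

$$T:=\{(x,w)\in P\times Q\mid g_j(x,w)\ge0,\ j=1,\dots,a\}.$$

*Let $\theta:\mathbb R^n\to\mathbb R$ be Lipschitz with $\theta(P)\subset[0,1]$, and let $\beta>0$. Assume that*

(a) *$g_0(x,w)>0$ whenever $(x,w)\in T$ and $\theta(x)>0$;*

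(b) *there are $(x^i,w^i)\in T$ with $0<\theta(x^i)\to0$ and $g_0(x^i,w^i)=o(\theta(x^i)^\beta)$.*

*Then, for each $l\ge k+1$, there is a problem satisfying (H) with $X=P$, $l$ objectives and coupling rank at most $k+1$, for which partial calmness of order $\beta+1$ fails at a global solution of (2.1). If $\theta$ is affine, $F$ can be chosen affine.*

*Proof.* After an affine change of the coordinates $w$, the set $Q$ lies in the simplex $\{w\ge0\mid\sum w_j\le1\}$. Add the inequalities describing $Q$ to $g_1,\dots,g_a$. For $y\in Y$ put

$$|y|:=y_1+\dots+y_l,\qquad w(y):=(y_1,\dots,y_k)/|y|,\qquad\hat g_j(x,y):=|y|\,g_j(x,w(y)).$$

The map $w(\cdot)$ sends $Y$ onto the simplex. Each $\hat g_j$ is affine in $x$ and linear in $(y_1,\dots,y_k,|y|)$. Thus

$$\langle y,A(x)z\rangle:=\sum_{j=0}^a\hat g_j(x,y)z_j,\qquad z\in[0,1]^{a+1},$$

defines a lower level with coupling rank at most $k+1$. Slack variables bring it to the form (1.2). Let

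$$F(x,z):=z_1+\dots+z_a-\min\{z_0,\theta(x)\}.$$

We claim that $F\ge0$ at every feasible point of (2.1). If $\hat g_j(x,y)<0$ for some $j\ge1$, then $z_j=1$ and the claim holds. Otherwise $(x,w(y))\in T$. By (a), either $\theta(x)=0$, or $z_0$ has positive cost and therefore vanishes. This proves the claim.

Choose $y^i\in Y$ with $w(y^i)=w^i$, and pass to a subsequence with $(x^i,y^i)\to(\bar x,\bar y)$. All costs $\hat g_0,\dots,\hat g_a$ are nonnegative along the sequence and at its limit. Hence $(\bar x,\bar y,0)$ is feasible, and it is a global solution with value $0$.

Let $z^i$ have $z^i_0=\theta(x^i)$ and all other components zero. Then $z^i\to0$ and

$$F(x^i,z^i)=-\theta(x^i),\qquad\mathcal G(x^i,y^i,z^i)\le\sqrt l\;g_0(x^i,w^i)\,\theta(x^i).\tag{3.3}$$

By (b), for each $r$ the function $F+r\mathcal G^{1/(\beta+1)}$ is negative at these points for large $i$.

If $\theta$ is affine, add a variable $z_*\in[0,1]$ with zero cost and the constraint $z_0+z_*\ge\theta(x)$, and use

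$$F(x,z):=z_1+\dots+z_a+z_*-\theta(x).$$

A positive cost still forces $z_0=0$, since $(z_0,z_*)=(0,1)$ is feasible. In that case $z_*\ge\theta(x)$. The rest of the argument is unchanged. $\square$

In these examples, $C$ has full row rank, and for all $x\in X$ the set $K(x)$ is bounded and contains a strictly positive point. In particular, they satisfy the lower-level regularity condition (5.6) of [5].

**Theorem 3.5** (link between partial calmness and biaffine systems)**.** *Let $l\ge q\ge1$ and $\beta>0$. The following assertions are equivalent:*

(i) *$\beta$ is admissible for $(n,q-1)$.*

(ii) *The order $\beta+1$ is valid for $(n,q)$.*

(iii) *Every problem satisfying (H) with $n$ upper-level variables, exactly $l$ objectives and coupling rank at most $q$ is partially calm of order $\beta+1$ at all global solutions of (2.1).*

*In particular, the worst-case order is the same for every $l\ge q$.*

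*Proof.* Proposition 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails. Then some system has points $(x^i,w^i)\in P\times Q$ with $\operatorname{dist}(x^i,S_X)^\beta>i\,h(x^i,w^i)$. By compactness, $h(x^i,w^i)\to0$ and $0<\operatorname{dist}(x^i,S_X)\to0$. Along a subsequence, the set $J:=\{j\mid h_j(x^i,w^i)>0\}$ is constant. Put

$$g_j:=h_j\ \ (j\in J),\qquad g_j:=-h_j\ \ (j\notin J),\qquad g_0:=\sum_{j\in J}h_j,$$

and $\theta:=\min\{1,\operatorname{dist}(\cdot,S_X)\}$. On the resulting set $T$ we have $g_0\ge0$, with equality only at points of $S$. This gives (a) in Lemma 3.4, and (b) follows from $g_0\le|J|\,h$. Hence (iii) fails. $\square$

## 4 Estimates of the penalty exponent

For the upper bounds, we add the inequalities describing $P$ and $Q$ to $h_1,\dots,h_a$. This does not change $h$ on $P\times Q$. Afterwards, $h$ has compact sublevel sets in $\mathbb R^{n+k}$, and its zero set is $S$. We prove the inequality

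$$\operatorname{dist}((x,w),S)^\beta\le\kappa\,h(x,w)\quad\text{on }P\times Q,\tag{4.1}$$

which implies (3.1) and is symmetric in the two blocks of variables. By compactness, it is enough to prove (4.1) near each point of $S$.

**Proposition 4.1** (a block with at most one variable)**.** *The exponent $1$ is admissible for $(n,0)$, the exponent $n+1$ for $(n,1)$, and the exponent $k+1$ for $(1,k)$.*

*Proof.* The first assertion is (T1). By symmetry, it remains to prove (4.1) for $k=1$ and $\beta=n+1$ near a point of $S$. We may assume that this point has $w$-coordinate $0$.

Write the system as $M(w)x+m_0(w)\le0$ with $M$ and $m_0$ affine. A minor of order $s$ of $(M(w),m_0(w))$ is a polynomial in $w$ of degree at most $s$. Hence there is $c>0$ such that, for small $t:=|w|>0$, every nonzero minor of order $s$ has absolute value at least $ct^s$.

Put $\varepsilon:=h(x,w)$ and fix a small $c_1>0$. Applying (T1) to the system at $w=0$ gives $\operatorname{dist}((x,w),S)=O(t+\varepsilon)$. This suffices if $\varepsilon\ge c_1t^{n+1}$. So assume that $\varepsilon<c_1t^{n+1}$, and keep $w$ fixed.

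We first show that the linear system at $w$ is solvable. Otherwise, by Farkas' lemma, some extreme ray of $\{\lambda\ge0\mid\lambda^\top M(w)=0\}$ contains a vector with $\lambda^\top m_0(w)>0$. If its support has $s$ elements, the corresponding rows of $M(w)$ have rank $s-1$, so $s\le n+1$. By Cramer's rule, we can scale $\lambda$ so that its nonzero entries are absolute values of minors of order $s-1$ (the empty minor being $1$), and $\lambda^\top m_0(w)$ is the absolute value of a minor of order $s$. Then

$$ct^{n+1}\le\lambda^\top m_0(w)=\lambda^\top(M(w)x+m_0(w))\le\|\lambda\|_1\,\varepsilon=O(\varepsilon).$$

This is impossible for small $c_1$.

Let $\tilde x$ be the projection of $x$ onto the solution set at $w$. Then $x-\tilde x=M_I(w)^\top\lambda$ for some $\lambda\geq0$, where the rows indexed by $I$ are linearly independent and active at $\tilde x$. Consequently, $\|x-\tilde x\|^2\le\|\lambda\|_1\varepsilon$. Since $|I|\le n$, Cramer's rule gives $\|\lambda\|_1=O(t^{-n}\|x-\tilde x\|)$. Thus

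$$\|x-\tilde x\|=O(\varepsilon t^{-n})=O(\varepsilon^{1/(n+1)}).\qquad\square$$

For larger blocks we need a gradient inequality. We read its exponent from orders of vanishing on a normalized blow-up, as in Lejeune-Jalabert and Teissier [14]. We bound those orders by degrees, in the spirit of Ein and Lazarsfeld [9]. The polynomial dependence on $n$ comes from treating $x$, $w$ and the multipliers as three separate blocks.

**Lemma 4.2** (gradient inequality for biaffine functions)**.** *Let $1\le k\le n$ and $R:=2^k\binom{2n+k-1}{k}$. There are $\varepsilon_0,\gamma>0$ such that*

$$h(v)^{R/(R+1)}\le\gamma\,\Big\|\sum_{i\in I}\lambda_i\nabla h_i(v)\Big\|$$

*whenever $v=(x,w)\in\mathbb R^{n+k}$, $0<h(v)\le\varepsilon_0$, $I=\{i\mid h_i(v)=h(v)\}$, $\lambda\ge0$ and $\sum_{i\in I}\lambda_i=1$.*

*Proof.* Fix a nonempty index set $I$ and an irreducible component $V$ of

$$V_I:=\{v\in\mathbb C^{n+k}\mid h_i(v)=h_{i'}(v)\text{ for all }i,i'\in I\}.$$

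There are finitely many such pairs. Let $f$ be the common value of the $h_i$, $i\in I$, on $V$. If $f$ is constant, then for small $\varepsilon_0$ no point of $V$ satisfies $0<|f|\le\varepsilon_0$. So assume that $f$ is not constant. Then $V$ has codimension $\rho\le n+k-1$. Put

$$\Lambda:=\Big\{\lambda\in\mathbb C^I\ \Big|\ \sum_i\lambda_i=1\Big\},\qquad W:=V\times\Lambda,\qquad\xi(v,\lambda):=\sum_{i\in I}\lambda_i\nabla h_i(v),$$

and let $\sigma:=\dim W$. The variety $W$ is irreducible. On its smooth part, $df=dh_i$ for all $i\in I$, and therefore

$$df=\sum_{j=1}^{n+k}\xi_j\,dv_j.\tag{4.2}$$

In particular, $\xi$ is not identically zero on $W$. The pairs $(v,\lambda)$ in the lemma form a bounded set. It therefore suffices to find a polynomial $\chi$ with $\chi(0)\ne0$ such that

$$|f|^R\,|\chi(f)|^{R+1}=O(\|\xi\|^{R+1})\quad\text{on compact subsets of }W.\tag{4.3}$$

*Step 1: orders of vanishing.* Fix $j$ with $\xi_j\not\equiv0$ on $W$. Let $W_j$ be the Zariski closure of the graph of the quotients $(\xi_i/\xi_j)_{i\neq j}$ over $W\setminus\{\xi_j=0\}$. Let $Z_j\to W_j$ be its normalization, as in (T2). Then $Z_j\to W$ is birational, and the quotients are regular functions on $Z_j$.

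Let $E$ be an irreducible component of the hypersurface $\{\xi_j=0\}$ in $Z_j$, and let $\omega\ge1$ be the order of $\xi_j$ along $E$. Near a general point of $E$, both $Z_j$ and $E$ are smooth, and $E=\{\tau=0\}$ for a local coordinate $\tau$. By (4.2),

$$df=\xi_j\sum_i(\xi_i/\xi_j)\,dv_i$$

is divisible by $\tau^\omega$. Hence $f$ has a constant value $f_E$ on $E$. Integration with respect to $\tau$ gives

$$\operatorname{ord}_E(f-f_E)\ge\omega+1.\tag{4.4}$$

*Step 2: $\omega$ is bounded by a degree.* The image of $E$ in $W_j$ has dimension $\sigma-1$. So among the functions $v_i$, $\lambda_i$, $\xi_i/\xi_j$ there are $u_1,\dots,u_{\sigma-1}$ that are algebraically independent on $E$. At a general point of $E$, the functions $(\tau,u)$ are local coordinates. After multiplying $\tau$ by an analytic unit, we have $\xi_j=\tau^\omega$.

Thus the fibers of $(\xi_j,u):Z_j\to\mathbb C^\sigma$ have at least $\omega$ points over a nonempty Euclidean open set. By (T3), this map has degree at least $\omega$. Now multiply by $\xi_j$ those $u_i$ that are quotients. This is a birational change of the target, so it preserves the degree. We obtain a dominant map

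$$\pi:W\to\mathbb C^\sigma,\qquad\deg\pi\ge\omega,$$

whose components are $\sigma$ distinct functions among the $v_i$, $\lambda_i$, $\xi_i$.

*Step 3: $\deg\pi\le R$.* The variety $V$ is a component of the zero set of $\rho$ general linear combinations of the differences $h_i-h_{i'}$. Indeed, choose the combinations successively. A component of the current zero set that contains $V$ properly is not contained in $V_I$, so the next general combination lowers its dimension.

By (T3), a general fiber of $\pi$ therefore consists of isolated solutions of a square system on $\mathbb C^n\times\mathbb C^k\times\Lambda$. Each equation is affine in each of the blocks $x$, $w$, $\lambda$. The system consists of:

1. $\rho$ equations in $(x,w)$;
2. at most $n$ equations that fix an $x$-component of $\xi$ and involve only $(w,\lambda)$;
3. at most $k$ equations that fix a $w$-component of $\xi$ and involve only $(x,\lambda)$;
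4. equations that fix a single coordinate.

We count the assignments in (T4). Equations of the fourth kind leave no choice. The block $w$ then needs a fixed number $k'\le k$ of further equations. These are chosen from at most $\rho+n\le2n+k-1$ equations of the first two kinds, and the remaining equations of those kinds leave no choice. Each equation of the third kind leaves at most two choices. Since $2k\le2n+k-1$,

$$\omega\le\deg\pi\le2^k\binom{2n+k-1}{k'}\le R.$$

*Step 4: conclusion.* Let $\chi(t)$ be the product of the factors $t-f_E$ over all $j$ and $E$ with $f_E\ne0$. Consider on $Z_j$ the rational function

$$\phi_j:=f^R\chi(f)^{R+1}/\xi_j^{R+1}.$$

If $f_E=0$, then by (4.4) its order along $E$ is at least $R(\omega+1)-(R+1)\omega=R-\omega\ge0$. If $f_E\ne0$, the factor $\chi(f)^{R+1}$ makes the order positive. By (T2), $\phi_j$ is regular.

Consider the points of a compact subset of $W$ at which $|\xi_j|=\|\xi\|_\infty>0$. All quotients have modulus at most $1$ there. These points therefore lift into a compact subset of $W_j$, and hence into a compact subset of $Z_j$, on which $\phi_j$ is bounded. Taking all $j$ proves (4.3) where $\xi\neq0$. The estimate extends to the remaining points by density, after slightly enlarging the compact set. $\square$

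**Proposition 4.3** (error bound for biaffine systems)**.** *Let $n,k\ge1$ and $\mu=\min\{n,k\}$. Then (4.1) holds with $\beta=4^\mu\binom{n+k}{n}$ for every system of type $(n,k)$ with $S\neq\emptyset$.*

*Proof.* By symmetry, let $k\le n$. We have

$$R+1\le2^k\binom{2n+k}{k}=2^k\prod_{i=1}^k\frac{2n+i}{i}\le4^k\binom{n+k}{k}.$$

As $P\times Q$ is bounded, it suffices to prove (4.1) with $\beta=R+1$. We use the standard passage from a gradient inequality to an error bound, cf. [15].

Let $h(v_0)\le\varepsilon_0$ and $\alpha:=1/(2\beta\gamma)$. Let $v$ minimize $h^{1/\beta}+\alpha\|\cdot-v_0\|$ on $\mathbb R^{n+k}$. Then

$$h(v)\le\varepsilon_0\qquad\text{and}\qquad\alpha\|v-v_0\|\le h(v_0)^{1/\beta}.$$

If $h(v)>0$, Fermat's rule for a maximum of smooth functions gives a convex combination of the active gradients with

$$\beta^{-1}h(v)^{1/\beta-1}\Big\|\sum_i\lambda_i\nabla h_i(v)\Big\|\le\alpha.$$

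By Lemma 4.2, the left-hand side is at least $2\alpha$, a contradiction. Hence $v\in S$, which proves (4.1). $\square$

The lower bound is a biaffine version of the classical chain of powers in [12, Example 1].

**Proposition 4.4** (problems that need a high order)**.** *Let $k\geq1$ and $\mu=\min\{n,k\}$. Write $n+k=p_1+\dots+p_\mu$ with integers that differ by at most one, and put $\Pi:=p_1\cdots p_\mu$. For $k=0$, put $\mu:=0$ and $\Pi:=1$. Then*

$$\Pi\ge e^{-\mu}\binom{n+k}{n}.$$

*For each $l\geq k+1$ there is a problem satisfying (H) with affine $F$, $X=[0,1]^n$, $l$ objectives and coupling rank at most $k+1$, which has a global solution where every order below $\Pi+1$ fails.*

*Proof.* Let $P$ and $Q$ be unit cubes. For $k=0$, apply Lemma 3.4 with $g_0=\theta=x_1$.

Let $k\ge1$, so that all $p_i\ge2$. Denote the variables of a smallest block by $s_1,\dots,s_\mu$. The other block has $\sum_i(p_i-1)$ variables, which we denote by $u_{ij}$, $1\le j\le p_i-1$. With $u_{i0}:=1$, define $T$ by the biaffine equations

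$$u_{ij}=s_i\,u_{i,j-1}\quad(1\le j\le p_i-1),\qquad s_{i+1}=s_i\,u_{i,p_i-1}\quad(i<\mu),$$

each written as two inequalities. Put $g_0:=s_\mu u_{\mu,p_\mu-1}$.

The set $T$ is a curve parameterized by $t=s_1=u_{11}\in[0,1]$, and $g_0=t^\Pi$ on it. One of $s_1$, $u_{11}$ is a coordinate of $x$; take it as $\theta$. Lemma 3.4 then applies, with one and the same problem and solution, to all $\beta<\Pi$.

To estimate $\Pi$, color $n+k$ objects independently and uniformly with $\mu$ colors. The number of $\mu$-element subsets that show all colors is the product of the sizes of the color classes, so it is at most $\Pi$. Its expectation is

$$\frac{\mu!}{\mu^\mu}\binom{n+k}{\mu}\ge e^{-\mu}\binom{n+k}{n}.\qquad\square$$

We can now state the main result.

**Theorem 4.5** (worst-case order of partial calmness)**.** *Under (H), the following assertions hold for all $n\ge1$.*

(i) *$N(n,0)=1$, $N(n,1)=2$, $N(n,2)=n+2$ and $N(1,q)=q+1$, and these orders are themselves valid.*

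(ii) *For $q\ge1$ and $\mu=\min\{n,q-1\}$, the order $1+4^\mu\binom{n+q-1}{n}$ is valid for $(n,q)$, and no order below $1+e^{-\mu}\binom{n+q-1}{n}$ is valid.*

*For every $l\ge q\ge1$, the lower bounds are realized at global solutions of problems with $l$ objectives and affine $F$.*

*Proof.* For $q=0$, use case (i) of Proposition 3.3. For $q\ge1$, put $k=q-1$. The upper bounds follow from Theorem 3.5 and Propositions 4.1 and 4.3. The lower bounds follow from Proposition 4.4, where $\Pi=n+k$ if $\mu=1$. $\square$

**Example 4.6** (two objectives)**.** Here is a short local version of the extremal problem. Let $X=[0,1]^n$, $x_0:=1$ and $F=z_*-x_1$. The follower chooses $z_1,\dots,z_n\in[-1,1]$ and $z_0,z_*\in[0,1]$ with $z_0+z_*\ge x_1$. The two objectives are

$$\sum_{j=1}^nx_jz_j\qquad\text{and}\qquad x_nz_0-\sum_{j=1}^nx_{j-1}z_j.$$

At a weakly efficient point with all $|z_j|<1$, the weights satisfy $y_1x_j=y_2x_{j-1}$. Thus $y_1>0$ and $x_j=t^j$, where $t=y_2/y_1$. If $t>0$, then $z_0=0$. In all cases $F\ge0$, so the origin is a local solution of (1.1).

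On the other hand, take $x_j=t^j$, $y_2=ty_1$, $z_0=t$, and all other components of $z$ zero. Then $F=-t$ and $\mathcal G=y_1t^{n+2}$.

The exponents also have a meaning that does not refer to scalarization. Call $z\in K(x)$ *$\varepsilon$-efficient* if no point of $K(x)$ improves all objectives by more than $\varepsilon$. Let $\vartheta(\varepsilon)$ be the infimum of $F(x,z)$ over $x\in X$ and $\varepsilon$-efficient $z$.

**Corollary 4.7** (approximately efficient follower)**.** *Assume (H), let $\Omega$ be nonempty and compact, and let the coupling rank be at most $q$. If $\nu$ is valid for $(n,q)$, then*

$$0\le\vartheta(0)-\vartheta(\varepsilon)=O(\varepsilon^{1/\nu}).$$

*In the problems of Proposition 4.4, $\vartheta(0)-\vartheta(\varepsilon)\ge(\varepsilon/\sqrt l)^{1/(\Pi+1)}$ for small $\varepsilon$. In particular, the worst-case rate for $q=2$ is exactly $\varepsilon^{1/(n+2)}$.*

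*Proof.* By (T1) and compactness, $\mathcal G$ is continuous on $\Omega$. There is $r$ with $F+r\mathcal G^{1/\nu}\ge\vartheta(0)$ on $\Omega$. Otherwise, points violating this inequality for $r=1,2,\dots$ would accumulate at a global solution of (2.1), contradicting partial calmness there.

By the minimax theorem, an $\varepsilon$-efficient point satisfies $\mathcal G(x,y,z)\le\sqrt l\,\varepsilon$ for some $y\in Y$. This proves the upper estimate. Conversely, $\mathcal G(x,y,z)\le\varepsilon$ implies $\varepsilon$-efficiency. The lower estimate follows by applying (3.3) along the curve $T$. $\square$

**Remark 4.8** (role of assumption (H))**.** Let the leader minimize $z_*-x_1$ with $x_1\in[0,1]$. Let the follower minimize $x_1^az_0$ subject to $z_0,z_*\in[0,1]$ and $z_0+z_*\ge x_1$, where $a$ is a positive integer. As in Lemma 3.4, the order $a+1$ is needed.

The same cost can be produced with affine $A$ by imposing $x_2=x_1^a$ through $X$ or through $d$. It can be produced with constant $A$ by minimizing $z_a$ under the constraints $z_j=x_1z_{j-1}$, $j=1,\dots,a$. Thus, if any of the requirements on $A$, $X$, $d$ or $C$ is dropped, no bound in terms of $n$ and $q$ holds in general.

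## 5 Case where the leader influences three objectives

The number $\binom{n+k}{n}$ is the Bézout number of $n+k$ biaffine equations. In view of Theorem 4.5, one might expect it to equal $N(n,k+1)-1$ in all cases. We show that it does not for $k=2$.

The relevance of singularities of type $A$ to real Łojasiewicz exponents was pointed out by Kollár [12, Remark 5]. To use them here, we need a real determinantal representation of a plane curve. Such representations are classical [3]. We prove the version that we need by the Hilbert–Burch construction.

**Lemma 5.1.** *Let $\Phi\in\mathbb R[w_1,w_2]$ be irreducible of degree $\delta\ge2$, with infinitely many real zeros. Then there are a vector $\psi$ of $\delta$ real polynomials, a real $(\delta-1)\times\delta$ matrix $M(w)$ and a real row vector $c(w)$ such that $M$ and $c$ are affine in $w$ and*

$$M\psi=0,\qquad c\,\psi=\Phi,\qquad\psi(0)\ne0,\qquad\operatorname{rank}M(0)=\delta-1.$$

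*Proof.* Coprime polynomials in two variables have finitely many common zeros. Hence no nonzero polynomial of degree at most $\delta-2$ vanishes at all real zeros of $\Phi$ other than $0$. We can therefore choose a finite set $\Gamma$ of such zeros on which interpolation by polynomials of degree at most $\delta-2$ is uniquely solvable.

For $i=1,\dots,\delta$, let $\psi_i$ be $w_1^{\delta-i}w_2^{i-1}$ minus its interpolant. These polynomials span the space of polynomials of degree at most $\delta-1$ that vanish on $\Gamma$.

This space contains $w_2\psi_i-w_1\psi_{i+1}$ for $i<\delta$. The resulting relations among the $\psi_i$ form the rows of $M$. The space also contains $\Phi-\sum_i\ell_i\psi_i$ if the linear forms $\ell_i$ are chosen to cancel the terms of degree $\delta$. This gives $c$.

Modulo the $\psi_i$, every polynomial reduces to one of degree at most $\delta-2$. So the $\psi_i$ generate the ideal of $\Gamma$. Since $0\notin\Gamma$, we get $\psi(0)\neq0$.

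The linear part of $M$ is bidiagonal with entries $w_2$ and $-w_1$, so the maximal minors of $M$ have degree exactly $\delta-1$. The vector of signed maximal minors lies in the kernel of $M$ over the field of rational functions. This kernel is one-dimensional, so the vector equals $\varrho\psi$ for a nonzero rational function $\varrho$. The $\psi_i$ have no common factor, because their leading forms have none. Thus $\varrho$ is a polynomial, and it is constant by comparison of degrees. Hence $\operatorname{rank}M(0)=\delta-1$. $\square$

**Theorem 5.2** (the Bézout number is exceeded)**.** *For every even integer $s\ge0$,*

$$N(28s+9,\,3)\ge420s^2+269s+44.$$

*The bound is realized at a global solution of a problem satisfying (H) with three objectives and affine $F$. In particular,*

$$N(65,3)\ge2262>2212=1+\binom{67}{2}\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{N(n,3)}{\binom{n+2}{2}}\ge\frac{15}{14}.$$

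*Proof.* We use the curves of Gusein-Zade and Nekhoroshev [10, Statement 2 and its proof]. With $u:=w_1^{3s+1}$ and $v:=w_2^{7s+2}$, put

$$H:=u^4+2u^3v-2u^2v^2+4uv^3-10v^4,\qquad\Phi_s:=w_2^2-2w_2H+u^8+4u^7v.$$

The polynomial $\Phi_s$ has degree $28s+9$. The functions $w_1$ and $\zeta:=w_2-H$ are real local coordinates at $0$. It is shown in [10] that

$$\Phi_s=\zeta^2+56u^3v^5-56u^2v^6+80uv^7-100v^8=\zeta^2+56w_1^{p}+\sum_{i/p+j/2>1}a_{ij}w_1^i\zeta^j,$$

where $p:=420s^2+269s+43$. The last sum is $o(\zeta^2+|w_1|^p)$, and $p$ is odd because $s$ is even.

Near $0$, therefore, $\Phi_s>0$ where $w_1>0$, and $\Phi_s<0$ where $\zeta=0$ and $w_1<0$. Hence real zeros accumulate at $0$. The singularity has type $A_{p-1}$ with $p$ odd, so its germ is irreducible. It follows that exactly one irreducible real factor $\Phi$ of $\Phi_s$, counted with multiplicity, vanishes at $0$. Choose its sign so that $\Phi_s/\Phi>0$ at $0$. Lemma 5.1 applies to $\Phi$, whose degree satisfies $2\le\delta\le28s+9$.

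After reordering and a change of sign, $\psi_\delta(0)>0$. Let $Q$ be a small square centered at $0$ on which $\psi_\delta>0$, $\operatorname{rank}M=\delta-1$, and $\Phi>0$ for $w_1>0$. For $x\in\mathbb R^\delta$, write $\hat x:=(x_1,\dots,x_{\delta-1},1)^\top$. Let $P$ be the product of a large cube in $\mathbb R^{\delta-1}$ and $[0,1]$. Define $T$ by the biaffine equations

$$M(w)\hat x=0,\qquad x_\delta=w_1,$$

and put $g_0:=c(w)\hat x$ and $\theta:=x_\delta$.

For $w\in Q$, the first equation means $\hat x=\psi(w)/\psi_\delta(w)$. Thus $g_0=\Phi/\psi_\delta$ on $T$, which gives (a) in Lemma 3.4. Along $\zeta=0$ with $w_1\downarrow0$, we have $g_0=O(\theta^p)$, which gives (b) for all $\beta<p$. Hence $N(\delta,3)\ge p+1$.

The assertions now follow from the monotonicity of $N(\cdot,3)$, the choice $s=2$, and the identity $420/28^2=15/28$. $\square$
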